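# Variance estimation for high-dimensional regression under a convex constraint on the derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the error variance from $n$ observations on a regular grid of fixed dimension $d$. The regression function is restricted by a bound on the average of $\Phi$ applied to its derivatives of order $s$. Here $\Phi$ is any nonnegative convex penalty satisfying a normalization; it need not be even or finite. We express the minimax rate as an explicit supremum over two variables, up to a factor $\log^2 n$ in each of the two bounds. The lower bound holds for Gaussian errors. The upper bound holds for sub-Gaussian errors and is attained by one estimate which does not use $\Phi$. For power penalties we compute all the exponents. In particular, the rate $n^{-1/2}$, known in dimension 8 under a mean square bound on the Hessian, is lost as soon as the power 2 is lowered for either sign of the curvature.

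*Key Words:* variance estimation, minimax lower bound, one-sided smoothness, high dimension

## 1. INTRODUCTION

Let $n=m^d$ and $h=1/m$, and consider the observations

$$Y(z)=f(hz)+\varepsilon(z),\qquad z\in\{1,\dots,m\}^d. \tag{1}$$

The errors are independent, with mean zero and common variance $\sigma^2$, and $\boldsymbol E\exp(\varepsilon(z)^2/v_0^2)\le2$ for a constant $v_0$. We wish to estimate $\sigma^2$ when $f$ is unknown.

Spokoiny (2002) showed that the optimal rate is $n^{-1/2}+n^{-4/d}$ if the Hessian of $f$ is bounded in a mean square sense. The critical dimension is then 8. We ask how far this smoothness condition can be relaxed.

His paper suggests two relaxations. One is to replace the square in his Sobolev type class by another function. The other comes from his Theorem 3.1, where the bias is bounded through the squares of

$$L_i=\tfrac12\sup_{|x-X_i|\le h}\lambda_{\max}(f''(x)), \tag{2}$$

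the $X_i$ being the design points. As printed, (2) controls the curvature from one side only, whereas the proof uses both sides. So one may ask what each side contributes. We treat both questions together by penalizing the derivatives with a general convex function.

For Hölder classes on a grid, the optimal rates follow from Munk et al. (2005), Wang et al. (2008) and Cai, Levine and Wang (2009). Random designs were studied by Shen et al. (2020), Aronow and Lopatto (2026) and Dobriban et al. (2026). These works assume two-sided Hölder smoothness. Sparse departures from smoothness are understood in other models. Comminges et al. (2021) and Kotekal and Gao (2024) found the rate of variance estimation for a sparse mean vector, and Jacod and Reiss (2014) found it for a diffusion with jumps. Cai and Low (2005) showed that inhomogeneous smoothness can make quadratic estimates of a quadratic functional suboptimal.

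In those sparse variance problems the obstacle consists of isolated spikes. We show that an asymmetric constraint admits a whole scale of obstacles: folds along small pieces of hyperplanes, with spikes as the extreme case. Optimizing their size and height gives the minimax rate, up to logarithms, for every normalized convex penalty. For the one-sided mean square condition based on (2), with $f$ bounded, the critical dimension is 7.

Several ingredients are borrowed. Local testing on many scales follows Lepski, Mammen and Spokoiny (1997). Moment matching goes back to Lepski, Nemirovski and Spokoiny (1999) and was applied to variance estimation by Wang et al. (2008). Jacod and Reiss (2014) used jumps to imitate a Gaussian component. The main new steps are an exact representation of the white noise covariance by folds, and an inequality which controls a derivative along a line by one of its sides and by its signed averages over a cube.

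## 2. THE ESTIMATE

Fix an integer $s\ge1$. The estimate averages squared pseudo-residuals over those points near which no large derivative is detected.

### 2.1. Pseudo-residuals

Let $e_a$ be the coordinate vectors and $\Delta_au(z)=u(z+e_a)-u(z)$. Put $b=s+2$ and

$$\mathcal X=\{x\in\mathbb Z^d:\ x_a\equiv1 \pmod b,\ \ m/3\le x_a\le 2m/3\ \text{ for all }a\},$$

$$\widehat e(x)=\binom{2s}{s}^{-1/2}\Delta_1^sY(x),\qquad x\in\mathcal X .$$

These variables are independent and have variance $\sigma^2$. They use no grid point having a coordinate divisible by $b$.

### 2.2. Local tests

Define

$$\kappa=s+d/2,\qquad N_0=h^{-s/\kappa},\qquad M_N=h^{-s}N^{-\kappa},\qquad T=\log n .$$

Note that $N_0=o(m)$ and $M_{N_0}=1$. Let $\mathcal N$ be the set of powers of two in $[1,N_0]$.

Fix a smooth $\eta:\mathbb R\to[0,1]$ which equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. For a vector $y$ of any length put $\omega(y)=\prod_i\eta(y_i)$. With $K=b^{d+1}$ and $\widetilde\Delta_au(z)=u(z+be_a)-u(z)$, set

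$$\widehat U_a(x,N)=h^{-s}N^{-d}\sum_{z:\ b\mid z_a}\omega\Big(\frac{z-x}{KN}\Big)\widetilde\Delta_a^sY(z).$$

These statistics are independent of the pseudo-residuals. The accepted set and the estimate are

$$\mathcal A=\{x\in\mathcal X:\ |\widehat U_a(x,N)|\le TM_N\ \text{ for all }a\le d,\ N\in\mathcal N\},$$

$$\widehat\sigma^2=\frac1{\#\mathcal A}\sum_{x\in\mathcal A}\min\{\widehat e(x)^2,T^2\}, \tag{3}$$

with $\widehat\sigma^2=0$ if $\mathcal A$ is empty.

## 3. PROPERTIES

A *penalty* is a convex function $\Phi:\mathbb R\to[0,\infty]$ such that, for a constant $L\ge1$,

$$\Phi(0)=0,\qquad \max_\pm\Phi(\pm1/L)\le1\le\min_\pm\Phi(\pm L). \tag{4}$$

We attach two classes to it. Let $D_a(z)=h^{-s}\Delta_a^s[f(h\,\cdot)](z)$ and $Q=\mathbb Z^d\cap[m/4,3m/4]^d$. The larger class is

$$\mathcal G_n(\Phi)=\Big\{f:\ \frac1n\sum_{z\in Q}\Phi(D_a(z))\le1,\quad a=1,\dots,d\Big\}.$$

The smaller class is

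$$\mathcal F_n(\Phi)=\Big\{f\in C^\infty(\mathbb R^d):\ \frac1n\sum_{z\in\{1,\dots,m\}^d}\ \sup_{|x-hz|_\infty\le sh}\ \sup_v\ \Phi(\partial_v^sf(x))\le1\Big\}.$$

Here $v$ runs over all unit vectors if $s$ is even, and over those with nonnegative coordinates if $s$ is odd. Since $D_a(z)$ is an average of $\partial_a^sf$ over a segment, $\mathcal F_n(\Phi)\subset\mathcal G_n(\Phi)$. For $s=2$ and quadratic $\Phi$, the class of Spokoiny (2002, Section 3.3) lies between the two.

Write $\Phi^*(t)=\max_\pm\Phi(\pm t)$ and $\Phi_*(t)=\min_\pm\Phi(\pm t)$, and define

$$V(M,N)=1+\Phi^*(M)+\frac{\Phi_*(MN)}N,\qquad 
\rho_n=n^{-2s/d}\sup_{1\le N\le N_0}\ \sup_{0<M\le M_N}\frac{M^2N}{V(M,N)} . \tag{5}$$

To interpret (5), consider a cube of side $N$ grid steps. A fold in it has $s$-th derivative of order $MN$, of one sign, on a layer one step thick. Elsewhere in the cube the derivative has order $M$ and both signs. Its mean square is thus of order $M^2N$, and the penalty lets such cubes fill a fraction $1/V$ of the domain. The condition $M\le M_N$ says that a single fold cannot be reliably detected.

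Unless stated otherwise, positive constants $c,C,C_1,\dots$ and the meaning of "large $n$" depend only on $d,s,L,v_0$. In particular, $\Phi$ may vary with $n$.

**THEOREM 3.1.** *Let $\Phi$ be a penalty and $f\in\mathcal G_n(\Phi)$ in the model (1). Put*

$$B_n=\min\Big\{\rho_n\log^2n,\ \ \frac{h^{2s}}n\sum_{z\in Q}D_1(z)^2\Big\}.$$

*For large $n$ and $1\le\gamma\le\log n$, the estimate (3) satisfies*

$$\boldsymbol P\big(|\widehat\sigma^2-\sigma^2|>C(B_n+\gamma n^{-1/2})\big)\le2e^{-\gamma^2}+e^{-c\log^2n}.$$

*Remark 3.1.* The second entry in $B_n$ is the usual bias bound for a difference-based estimate. So no logarithm is lost under a mean square condition.

### 3.1. The rate for power penalties

For $1\le p\le q\le\infty$ and fixed $\ell_1,\ell_2>0$ let

$$\Phi_{p,q}(t)=(t_-/\ell_1)^p+(t_+/\ell_2)^q,$$

where $u^\infty$ is $0$ for $u\le1$ and $\infty$ otherwise. The case $p>q$ follows by changing the sign of $f$. For these penalties, constants may also depend on $p,q,\ell_1,\ell_2$.

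**LEMMA 3.1.** *For $\Phi_{p,q}$ one has $\rho_n\asymp n^{-sr/d}$, where*

$$r=\begin{cases}2,&p\ge2,\\[2pt] q,&q\le2-1/\kappa,\\[2pt] 2-\dfrac{(2-p)(q-1)}{\kappa(q-p)+p-1},&p<2,\ q>2-1/\kappa.\end{cases}$$

*For $q=\infty$ the last expression means $2-(2-p)/\kappa$.*

In the second regime only the more strongly constrained side matters. In the third regime both sides enter the exponent.

### 3.2. Rate optimality

The next theorem is our main result.

**THEOREM 3.2.** *Let $\Phi$ be a penalty and let the errors in (1) be Gaussian. For large $n$,*

$$\inf_{\widetilde\sigma^2}\ \sup_{f,\sigma^2}\ \boldsymbol P_{f,\sigma^2}\Big(|\widetilde\sigma^2-\sigma^2|\ge c\Big(n^{-1/2}+\frac{\rho_n}{\log^2n}\Big)\Big)\ge\frac13 .$$

*The infimum is over all estimates. The supremum is over $\sigma^2\in[1,2]$ and $f\in\mathcal F_n(\Phi)$ with $|f|\le1$ on $[0,1]^d$.*

Hence, for every class between $\mathcal F_n(\Phi)$ and $\mathcal G_n(\Phi)$, the minimax rate in probability is $n^{-1/2}+\rho_n$ up to logarithms. For $\Phi_{p,q}$, the rate $n^{-1/2}$ is attainable if $d<2sr$ and unattainable if $d>2sr$.

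Since $r<2$ whenever $p<2$, Remark 3.1 shows that *in dimension $d=4s$ the rate $n^{-1/2}$ is attainable if and only if $p\ge2$.* For $s=2$ and $d=8$, some values are:

| $(p,q)$ | $(2,2)$ | $(3/2,\infty)$ | $(3/2,2)$ | $(1,2)$ | $(3/2,3/2)$ | $(1,1)$ |
|---|---|---|---|---|---|---|
| $\rho_n$ | $n^{-1/2}$ | $n^{-23/48}$ | $n^{-13/28}$ | $n^{-11/24}$ | $n^{-3/8}$ | $n^{-1/4}$ |

### 3.3. One-sided smoothness

Let $\mathcal O_n(q)$ consist of the functions with $|f|\le1$ on $[0,1]^d$ and

$$\frac1n\sum_z\big(D_a(z)_+/\ell_2\big)^q\le1,\qquad a=1,\dots,d,$$

where the sum runs over all differences within the grid. No condition is imposed on the negative parts.

**COROLLARY 3.1.** *For $1\le q\le\infty$, the bounds of Theorems 3.1 and 3.2 hold over $\mathcal O_n(q)$ with $\rho_n=n^{-sr/d}$ and $r=\min\{q,\,2-1/\kappa\}$. If $q\ge2$, the rate $n^{-1/2}$ is attainable exactly when $d\le4s-1$.*

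*Moreover, for $\sigma^2=1$ every estimate of the form $Y^\top AY$ has absolute bias at least $cn^{-(2s-1)/d}$ at some $f\in\mathcal O_n(q)$.*

*The same statements, with $s=q=2$, hold for the twice continuously differentiable $f$ with $|f|\le1$ on $[0,1]^d$ and $n^{-1}\sum_i(L_i)_+^2\le\ell_2^2/4$, where $L_i$ is given by (2).*

For this last class $\rho_n=n^{-4(d+3)/(d(d+4))}$. The estimate (3) has the rate $n^{-1/2}$ up to dimension 7, and no estimate has it in dimension 8. Quadratic forms, including the estimate of Spokoiny (2002), have a bias of larger order already in dimension 7. His Theorem 3.1 must therefore be read with the operator norm in (2).

### 3.4. The logarithmic factor

We do not determine the logarithmic factor for a general penalty. The next result shows that it cannot be dropped from Theorem 3.2. It is a regression counterpart of the result of Jacod and Reiss (2014). The case $p=1$ covers the lattice total variation and trend filtering classes of Sadhanala et al. (2021) in their canonical scaling.

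**THEOREM 3.3.** *Let $\Phi(t)=|t/\ell_1|^p$ with $1\le p<2$, and let $d>2sp$. Suppose that the errors are Gaussian with $\sigma^2\in[1,2]$. Over every class between $\mathcal F_n(\Phi)$ and $\mathcal G_n(\Phi)$, the minimax rate in probability is, up to constants,*

$$n^{-sp/d}(\log n)^{p/2-1}.$$

## 4. PROOFS

Throughout, $n$ is large, $1/0=\infty$ and $1/\infty=0$. Two general lemmas used for the lower bounds are proved in Section 4.6.

### 4.1. Proof of Theorem 3.1

All differences $D_a(z)$ used below have $z$ within distance $CN_0$ of $\mathcal X$, hence in $Q$. By convexity, $\Phi(\varsigma t)/t$ is nondecreasing in $t>0$ for each sign $\varsigma=\pm1$. Therefore

$$\frac1n\sum_Q|D_a|\,\mathbf 1(\varsigma D_a>Z)\le\frac Z{\Phi(\varsigma Z)}\quad(Z>0),\qquad\frac1n\sum_Q|D_a|\le3L . \tag{6}$$

The second inequality follows from the first with $Z=L$.

*The tests.* Let $U_a=\boldsymbol E\widehat U_a$. If $S_a$ denotes the shift by $e_a$, then $\widetilde\Delta_a^s=(1+S_a+\dots+S_a^{b-1})^s\Delta_a^s$. Thus

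$$U_a(x,N)=N^{-d}\sum_zW(z)D_a(z), \tag{7}$$

where the weights satisfy $0\le W\le b^s$. Also $W\ge1$ if $|z-x|_\infty\le b^{d-1}N$, and $W=0$ if $|z-x|_\infty>3KN$.

Summation by parts shows that $\widehat U_a(x,N)$ involves at most $CN^d$ observations, with coefficients bounded by $Ch^{-s}N^{-d-s}$. The coefficient vector thus has Euclidean norm at most $CM_N$. By the sub-Gaussian tail bound and a union bound, the event

$$\Omega=\{|\widehat U_a(x,N)-U_a(x,N)|\le TM_N/2\ \text{ for all }a,x,N\}$$

has probability at least $1-e^{-cT^2}$.

On $\Omega$, accepted points have $|U_a(x,N)|\le2TM_N$ for all $a,N$. Rejected points have $|U_a(x,N)|>TM_N/2$ for some $a,N$. By (6) and (7), $\sum_{x\in\mathcal X}|U_a(x,N)|\le Cn$. So at most

$$Cn\sum_{N\in\mathcal N}(TM_N)^{-1}\le Cn/T$$

points are rejected, and $\#\mathcal A\ge cn$ on $\Omega$.

*From cubes to lines.* Fix $N\in\mathcal N$. For $1\le j\le d$ write

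$$A_j^Ru(x)=N^{-j}\sum_{y\in\mathbb Z^j,\ |y|_\infty\le R}u\big(x+(y,0,\dots,0)\big).$$

**LEMMA 4.1.** *Let $\varsigma=\pm1$ and $g=\sum_a(\varsigma D_a)_+$. For $x\in\mathcal X$,*

$$A_1^N|D_1|(x)\le C\sum_{a=1}^d|U_a(x,N)|+C\sum_{j=1}^dA_j^{3KN}g(x).$$

*Proof.* For any sequence $F$ and integer $R\ge1$,

$$|F(0)|\le\frac CR\sum_{i=0}^{sR}\big(|F(i)|+R^s|\Delta^sF(i)|\big). \tag{8}$$

Indeed, the $s$-th difference at 0 with step $l$ equals $\pm F(0)$ plus a fixed combination of $F(l),\dots,F(sl)$. It is also a combination of the $\Delta^sF(i)$, $0\le i\le sl$, with coefficients in $[0,l^{s-1}]$. Averaging over $l=1,\dots,R$ gives (8).

Put $R_j=b^{j-1}N$ and $E_j=\sum_{a\le j}A_j^{R_j}|D_a|(x)$. For $a\le j<d$ and $R=R_j$ consider

$$F(i)=N^{-j}\sum_{y\in\mathbb Z^j}\omega(y/R)\,D_a\big(x+(y,i,0,\dots,0)\big).$$

The identity $|D_a|=2(\varsigma D_a)_+-\varsigma D_a$ gives

$$A_j^R|D_a|(x)\le|F(0)|+2A_j^{2R}g(x).$$

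Since $\Delta_{j+1}^sD_a=\Delta_a^sD_{j+1}$, summation by parts in $y_a$ yields

$$R^s|\Delta^sF(i)|\le C\,A_j^{2R+s}|D_{j+1}|(x+ie_{j+1}).$$

Also $|F(i)|\le A_j^{2R}|D_a|(x+ie_{j+1})$. As $\max\{sR,2R+s\}\le R_{j+1}$, inequality (8) implies $|F(0)|\le CE_{j+1}$. Hence

$$E_j\le CE_{j+1}+CA_j^{3KN}g(x).$$

Finally, the same identity and (7) give $E_d\le\sum_a|U_a(x,N)|+CA_d^{3KN}g(x)$. ∎

**LEMMA 4.2.** *There is $C_1\ge1$ such that on $\Omega$, for all $N\in\mathcal N$ and $M\in\{1/L,M_N\}$,*

$$\frac1n\sum_{x\in\mathcal A}|D_1(x)|\,\mathbf 1\big(|D_1(x)|>C_1TMN\big)\le\frac{CM}{V(M,N)} .$$

*Proof.* Denote the left side by $S$. By (6),

$$S\le\frac{2MN}{\Phi_*(MN)},\qquad S\le3L\le3L^2M.$$

For $M=1/L$ this suffices, because $\Phi^*(1/L)\le1$. For $M=M_N$ it remains to prove $S\le CM/\Phi^*(M)$.

Choose $\varsigma$ with $\Phi(\varsigma M)=\Phi^*(M)$, and put $g'=\sum_a(\varsigma D_a-M)_+$. Then $g\le dM+g'$, and (6) gives $n^{-1}\sum_Qg'\le dM/\Phi^*(M)$. For $x\in\mathcal A$ and a suitable $C_1$, Lemma 4.1 yields

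$$\sum_{|i|\le N}|D_1(x+ie_1)|\le\tfrac12C_1TMN+CN\sum_jA_j^{3KN}g'(x).$$

If $x$ contributes to $S$, the first term on the right is at most half of the left side, so it can be absorbed.

Split each line parallel to $e_1$ into blocks of $N$ consecutive points. In every block containing a contributing point, select one such point $x$. The sum of $|D_1|$ over that block is at most $CN\sum_jA_j^{3KN}g'(x)$.

A given $z$ enters $A_j^{3KN}g'(x)$ for at most $CN^{j-1}$ selected points $x$, each time with weight $N^{-j}$. Summing over the blocks gives $nS\le C\sum_Qg'$, as required. ∎

*The bias.* Order the products $MN$ occurring in Lemma 4.2 as $Z_1\le\dots\le Z_J$. Then $Z_1=1/L$, $Z_J=h^{-s}$, $J\le CT$ and $Z_{j+1}\le CZ_j$. Consequently, for every real $D$,

$$\min\{D^2,h^{-2s}T^2\}\le CT^2+CT\sum_{j\le J}Z_j|D|\,\mathbf 1(|D|>C_1TZ_j).$$

Let $\mu(x)=\boldsymbol E\widehat e(x)$ and $\bar\mu=\min\{|\mu|,T\}$. We have $|\mu|\le h^s|D_1|$. Taking $(M,N)=(1/L,1)$ in (5) shows that $\rho_n\ge h^{2s}/(3L^2)$. So Lemma 4.2 gives, on $\Omega$,

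$$\frac1n\sum_{\mathcal A}\bar\mu^2\le Ch^{2s}T^2+CTJ\rho_n\le C\rho_nT^2.$$

Together with $\bar\mu\le h^s|D_1|$, this bounds the left side by $CB_n$.

Put $\xi(x)=\min\{\widehat e(x)^2,T^2\}$. If $|\mu(x)|\le T/2$, truncation changes the mean $\sigma^2+\mu(x)^2$ by at most $Ce^{-cT^2}$. Otherwise $|\boldsymbol E\xi(x)-\sigma^2|\le CT^2$. In both cases

$$|\boldsymbol E\xi(x)-\sigma^2|\le C\bar\mu(x)^2+Ce^{-cT^2}.$$

Now condition on all the statistics $\widehat U_a$. This fixes $\Omega$ and $\mathcal A$ and does not change the joint law of the $\xi(x)$. On $\Omega$ the conditional bias of $\widehat\sigma^2$ is at most $C(B_n+n^{-1/2})$.

*The stochastic term.* With $\zeta=\widehat e-\mu$ we have $|\xi-\bar\mu^2|\le2\bar\mu|\zeta|+\zeta^2$. Hence the independent variables $\xi(x)-\boldsymbol E\xi(x)$ have sub-exponential norms at most $C(1+\bar\mu(x))\le CT$. By (6), the squares of these norms sum to at most $Cn(1+Th^s)\le Cn$. Bernstein's inequality gives

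$$\boldsymbol P\Big(\Big|\sum_{\mathcal A}(\xi-\boldsymbol E\xi)\Big|>C\gamma\sqrt n\Big)\le2e^{-\gamma^2}$$

for $1\le\gamma\le\log n$. The theorem follows. ∎

### 4.2. Proof of Lemma 3.1

Let $q<\infty$. Then $V\asymp1+M^q+M^pN^{p-1}$, so

$$M^2N/V\asymp\min\{M^2N,\ M^{2-q}N,\ (MN)^{2-p}\}.$$

If $p\ge2$, this minimum is at most 1, with equality at $M=N=1$.

Let $p<2$. The minimum at $M\le1$ does not exceed its value $N^{2-p}$ at $M=1$, so we may assume $M\ge1$. The first entry can then be dropped, and the other two increase with $N$. It thus suffices to take $M=h^{-sx}$ and $N=h^{-s(1-x)/\kappa}$ with $0\le x\le1$. This gives

$$2-r=\max_{0\le x\le1}\min\Big\{(2-q)x+\frac{1-x}\kappa,\ \ (2-p)\Big(x+\frac{1-x}\kappa\Big)\Big\}.$$

The second function is increasing, since $\kappa>1$. If $q\le2-1/\kappa$, the first is nondecreasing, and the maximum equals $2-q$, at $x=1$. Otherwise the first is decreasing, and the maximum is at the crossing point

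$$x=\frac{p-1}{\kappa(q-p)+p-1}.$$

Substitution gives the stated value.

For $q=\infty$ only bounded $M$ contribute. The supremum then has order $1$ if $p\ge2$, and order $N_0^{2-p}$ if $p<2$. ∎

### 4.3. Proof of Theorem 3.2

The term $n^{-1/2}$ follows from the usual two-point argument with $f=0$. For the other term we construct two random functions. Each belongs to the class with probability at least $9/10$, and they produce almost the same data under different variances.

Choose $(M,N)$ attaining at least half of the supremum in (5), and write $V=V(M,N)$. Changing the sign of $f$ if necessary, assume $\Phi_*(MN)=\Phi(MN)$. Put $k=\lceil2\log n\rceil$.

*Step 1: folds.* Fix a smooth $\chi\ge0$ supported in $[-1,1]^d$ and a smooth $\psi$ supported in $[-\frac12,\frac12]$, with $\int\chi^2=\int\psi^2=1$. Let $\psi_l(t)=\sqrt l\,\psi(lt)$ for $l=1,\dots,d+1$. Take a smooth $\Psi$ vanishing on $(-\infty,-1]$ such that $\Psi^{(s)}$ is supported in $[-1,1]$ and $\Psi^{(s)}\ge\max_l|\psi_l^{(s)}|$.

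Consider the parameters

$$\vartheta=(y,u,\beta)\in[-m,2m]^d\times[0,1]^d\times[-2dN,2dN],\qquad\pi(d\vartheta)=N^{-d-1}\,dy\,du\,d\beta .$$

With $\ell(x)=u^\top(x-y)-\beta$, define in grid units

$$g(x)=h^sMN\,\Psi(\ell(x))\,\chi\Big(\frac{x-y}N\Big),\qquad w_l(x)=h^sMN\,\psi_l(\ell(x))\,\chi\Big(\frac{x-y}N\Big).$$

A fold is a function $G=g+\iota w_l$ with $\iota\in\{0,\pm1\}$. It is supported in the cube $|x-y|_\infty\le N$. On that cube the derivative of order $i<s$ of $\Psi+\iota\psi_l$, evaluated at $\ell(x)$, is bounded by $CN^{s-1-i}$. The derivative of order $s$ is nonnegative, and so is $(u^\top v)^s$ for each admissible direction $v$. Leibniz' rule gives

$$h^{-s}\partial_v^sG=M(N\Gamma+\Gamma'),\qquad0\le\Gamma\le C|u|\,\mathbf 1(|\ell|\le1),\qquad|\Gamma'|\le C. \tag{9}$$

Moreover $|G|\le Ch^sMN^s$. Since $M\le M_N$,

$$\sup|G|\le C,\qquad\sum_zG(z)^2\le Ch^{2s}M^2N^{2s+d}\le C. \tag{10}$$

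*Step 2: white covariance.* Solve the Vandermonde system

$$\sum_{l=1}^{d+1}c_l=1,\qquad\sum_{l=1}^{d+1}c_l\,l^{-i}=0\quad(i=1,\dots,d).$$

We claim that for all grid points $z,z'$,

$$\sum_lc_l\int w_l(z)w_l(z')\,d\pi=h^{2s}M^2N\,\mathbf 1(z=z'). \tag{11}$$

Let $\varrho(t)=\int\psi(\beta)\psi(\beta+t)\,d\beta$. This function is even, is supported in $[-1,1]$, and has $\varrho(0)=1$. The ranges of $\beta$ and $y$ contain the support of the integrand. Integrating over them, the left side of (11) becomes

$$h^{2s}M^2N\int\chi(y)\chi\Big(y+\frac{z'-z}N\Big)dy\ \int_{[0,1]^d}\sum_lc_l\,\varrho\big(l\,u^\top(z-z')\big)\,du .$$

This proves the claim for $z=z'$.

For $z\ne z'$ and uniform $u$, the variable $u^\top(z-z')$ is a sum of at most $d$ independent uniform variables with integer endpoints. Its density is a polynomial of degree less than $d$ on each of $(-1,0)$ and $(0,1)$. The last integral therefore vanishes, because for $0\le i<d$

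$$\int_0^1t^i\sum_lc_l\varrho(lt)\,dt=\sum_lc_l\,l^{-i-1}\int_0^1t^i\varrho(t)\,dt=0.$$

*Step 3: the priors.* Take $\lambda_j,\nu_j$ from Lemma 4.3 below, and a small constant $\alpha>0$. On the marks $(\vartheta,l,j,\iota)$ put the signed measure

$$\frac{c_l\,\nu_j\,a_\iota}{k^2V\lambda_j^2}\,\pi(d\vartheta),\qquad a_{\pm1}=1,\quad a_0=-2. \tag{12}$$

Its total variation is at most $Cnk^2$. To a mark attach the function $\alpha\lambda_j(g+\iota w_l)(\cdot/h)$. Let $f_0$ be the sum of these functions over a Poisson process whose intensity is the positive part of (12). Define $f_1$ in the same way from the negative part.

Identify a function with its vector of grid values. Let $\Lambda_0,\Lambda_1$ be the images in $\mathbb R^n$ of the two intensities. For a polynomial $P$ on $\mathbb R^n$ of degree at most $k$, the expression

$$\lambda^{-2}\big\{P(\alpha\lambda(g+w_l))+P(\alpha\lambda(g-w_l))-2P(\alpha\lambda g)\big\}$$

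is a polynomial in $\lambda$ of degree at most $k$. Its value at zero is $\alpha^2w_l^\top P''(0)w_l$. By Lemma 4.3 and (11),

$$\int P\,d(\Lambda_0-\Lambda_1)=\frac\delta2\operatorname{tr}P''(0),\qquad\delta=\frac{2\alpha^2h^{2s}M^2N}{k^2V}\in\Big[\frac{\alpha^2\rho_n}{k^2},\,1\Big].$$

By (10), Lemma 4.4 applies. The laws of the data under $(f_0,\sigma^2=1)$ and $(f_1,\sigma^2=1+\delta)$ thus differ in total variation by at most $Cnk^22^{-k}=o(1)$.

*Step 4: membership in the class.* Let $f$ be $f_0$ or $f_1$. For a grid point $z$, let $I_z$ be the collection of Poisson points with $|y-z|_\infty\le N+s$. The corresponding set of $\vartheta$ has $\pi$-measure at most $C$. Write $\lambda$ for the value $\lambda_j$ carried by a point, and put $S_z=\sum_{I_z}\lambda$.

By the exponential formula for Poisson processes, the bound $e^t-1\le te^t$, and Lemma 4.3,

$$\log\boldsymbol Ee^{kS_z}\le\frac C{k^2}\sum_j\frac{|\nu_j|}{\lambda_j^2}\big(e^{k\lambda_j}-1\big)\le C_2k.$$

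Hence, with probability at least $1-ne^{-k}\ge1-1/n$, all $S_z$ are at most $C_3=C_2+1$. We work on this event. By (10), $|f|\le1$ on $[0,1]^d$ if $\alpha$ is small.

Let $|x-z|_\infty\le s$. By (9), $\partial_v^sf(hx)$ is a combination of the numbers $2C_3\alpha MN\Gamma$ and $2C_3\alpha M\Gamma'$, taken over $I_z$. The weights are $\lambda/(2C_3)$, and their total is at most 1. Convexity, together with $\Phi(\epsilon t)\le\epsilon\Phi(t)$ for $0\le\epsilon\le1$, gives for small $\alpha$

$$\Phi(\partial_v^sf(hx))\le C\alpha\sum_{I_z}\lambda\Big\{\Phi(MN)\,\mathbf 1\big(|\ell(z)|\le1+ds\big)+\Phi^*(M)\Big\}.$$

The right side does not depend on $x$ or $v$. The indicator confines $\beta$ to an interval of bounded length, which reduces the $\pi$-measure to at most $C/N$. So the unconditional expectation of the right side is at most

$$\frac{C\alpha}{k^2V}\sum_j\frac{|\nu_j|}{\lambda_j}\Big\{\frac{\Phi(MN)}N+\Phi^*(M)\Big\}\le C\alpha .$$

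Average over $z$ and apply Markov's inequality. For small $\alpha$, the function $f$ is in the required class with probability at least $9/10$.

*Step 5: conclusion.* By Step 3, for any estimate the probabilities of an error of at least $\delta/2$ under the two mixtures sum to at least $1-o(1)$. Discarding the functions outside the class reduces this sum by at most $1/5$. So one of the two probabilities exceeds $1/3$. ∎

### 4.4. Proof of Corollary 3.1

Let $f\in\mathcal O_n(q)$. Take a smooth $0\le\zeta\le1$, compactly supported in $(0,1)^d$ and equal to 1 on $[\frac14,\frac34]^d$. Summation by parts and $|f|\le1$ give

$$\sum_Q|D_a|\le2\sum_zD_a(z)_+-\sum_z\zeta(hz)D_a(z)\le Cn .$$

Thus $f\in\mathcal G_n(\Phi_{1,q})$ after enlarging $\ell_1,\ell_2$. Conversely, $\mathcal O_n(q)$ contains every $f\in\mathcal F_n(\Phi_{1,q})$ with $|f|\le1$. For $s=q=2$, the class defined through (2) lies between this last set and $\mathcal O_n(2)$.

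The rates now follow from Lemma 3.1. For $q\ge2$,

$$2sr=4s-\frac{4s}{d+2s},$$

which exceeds $d$ for $d\le4s-1$ and is less than $d$ for $d\ge4s$.

For quadratic forms, use Steps 1 and 2 of Section 4.3 with $M=1$ and $N=m$. Formulas (9) and (11) did not require $M\le M_N$ or $N\le N_0$. Now $|G|\le C$, and $\pi$ has mass at most $C$. At most $Cn/(m|u|)$ grid points satisfy $|\ell(z)|\le1+ds$. By (9), for a small constant $\alpha$ every function $-\alpha G(\cdot/h)$ lies in $\mathcal F_n(\Phi_{1,q})$ and is bounded by 1.

Suppose the absolute bias is at most $B$ at these functions and at $f=0$. Then $|\operatorname{tr}A-1|\le B$ and $\alpha^2|G^\top AG|\le2B$. The parallelogram identity gives $|w_l^\top Aw_l|\le CB$. By (11), $h^{2s-1}(1-B)\le CB$, so $B\ge ch^{2s-1}$. ∎

### 4.5. Proof of Theorem 3.3

*Upper bound.* We use the empirical characteristic function, as do Jacod and Reiss (2014) and Comminges et al. (2021). Let $t^2=c_0\log n$ with $0<c_0<1/2-sp/d$, and let $\widehat\phi$ be the average of $\cos(t\widehat e(x))$ over $\mathcal X$. Since $1-\cos u\le2|u|^p$,

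$$\big|e^{\sigma^2t^2/2}\boldsymbol E\widehat\phi-1\big|\le Ct^ph^{sp}.$$

The standard deviation of $e^{\sigma^2t^2/2}\widehat\phi$ is at most $Cn^{c_0-1/2}=o(h^{sp})$. Hence $-2t^{-2}\log\max\{\widehat\phi,1/n\}$ differs from $\sigma^2$ by at most $Ct^{p-2}h^{sp}$, with probability tending to one uniformly over the class.

*Lower bound.* Let $k=\lceil2\log n\rceil$, $H^2=k/11$ and $\tau=\alpha h^{sp}k^{p/2-2}$. For each grid point $z$ and each $j$, assign the signed weight $\tau\nu_j/\lambda_j$ to each of the two vectors $\pm H\sqrt{\lambda_j}\,\mathbf 1_z$, and the weight $-2\tau\nu_j/\lambda_j$ to zero. Let $\Lambda_0$ collect the positive weights and $\Lambda_1$ the absolute values of the negative ones.

For a polynomial $P$ of degree at most $k$, the expression

$$\lambda^{-1}\{P(H\sqrt\lambda\,\mathbf 1_z)+P(-H\sqrt\lambda\,\mathbf 1_z)-2P(0)\}$$

is a polynomial in $\lambda$ with value $H^2\partial_z^2P(0)$ at zero. By Lemma 4.3, Lemma 4.4 applies with

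$$\delta=2\tau H^2\asymp\alpha h^{sp}k^{p/2-1},$$

and it gives total variation distance $o(1)$.

Under either compound Poisson law, a coordinate $\theta(z)$ is a sum of jumps with independent symmetric signs. As $p<2$, its $p$-th absolute moment is at most the expected sum of the $p$-th powers of the jump sizes. Hence

$$\boldsymbol E|\theta(z)|^p\le2\tau H^p\sum_j|\nu_j|\lambda_j^{p/2-1}\le C\tau k^{2-p/2}=C\alpha h^{sp}.$$

Interpolate $\theta$ by rescaled copies of a smooth bump with disjoint supports of width $h$. For small $\alpha$, Markov's inequality puts the interpolant in $\mathcal F_n(\Phi)$ with probability at least $9/10$. Conclude as in Step 5 of Section 4.3. ∎

### 4.6. Imitating Gaussian noise by compound Poisson vectors

**LEMMA 4.3.** *For $k\ge1$ there are $\lambda_j\in(0,1)$ and real $\nu_j$, $j=1,\dots,2k+1$, such that $\sum_j\nu_jP(\lambda_j)=P(0)$ for all polynomials $P$ of degree at most $k$, and*

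$$\lambda_j\ge\Big(\frac j{6k}\Big)^2,\qquad|\nu_j|\le\frac2je^{-k\lambda_j}.$$

*In particular, $\sum_j|\nu_j|e^{k\lambda_j}\lambda_j^{-t}\le C(t)k^{2t}$ for every $t>0$.*

*Proof.* Let $J=2k+1$, $\phi_j=(2j-1)\pi/(2J)$ and $\lambda_j=\sin^2(\phi_j/2)$. These are the Chebyshev nodes of $[0,1]$, and $\lambda_j\ge(\phi_j/\pi)^2\ge(j/(6k))^2$.

Let $l_j$ be the value at zero of the $j$-th Lagrange basis polynomial. The standard formula for Chebyshev nodes gives

$$|l_j|=J^{-1}\cot(\phi_j/2)\le2/j.$$

Apply interpolation to $(1-\lambda)^kP(\lambda)$, and put $\nu_j=l_j(1-\lambda_j)^k$. ∎

Write $\mathrm{CP}(\Lambda)$ for the compound Poisson law with finite intensity $\Lambda$, and $\varphi_v$ for the density of $\mathcal N(0,vI_n)$.

**LEMMA 4.4.** *Let $k\ge2$ and $\delta>0$. Let $\Lambda_0,\Lambda_1$ be finite measures on $\{\theta\in\mathbb R^n:|\theta|^2\le k/11\}$ such that*

$$\int P\,d(\Lambda_0-\Lambda_1)=\frac\delta2\operatorname{tr}P''(0)$$

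*for all polynomials $P$ of degree at most $k$. Then*

$$\|\mathrm{CP}(\Lambda_0)*\varphi_1-\mathrm{CP}(\Lambda_1)*\varphi_{1+\delta}\|_1\le2^{-k}(\Lambda_0+\Lambda_1)(\mathbb R^n).$$

*Proof.* For $v\ge1$ use the Hermite expansion

$$\varphi_v(y-\theta)=\varphi_v(y)\sum_{i\ge0}H_i(y,\theta).$$

Here $H_i$ is homogeneous of degree $i$ in $\theta$, and $\int H_i^2\varphi_v\,dy=(|\theta|^2/v)^i/i!$. The terms with $i>k$ therefore have total $L^1$ norm at most

$$\sum_{i>k}(e|\theta|^2/i)^{i/2}\le2^{-k}.$$

The remaining terms form the Taylor polynomial in $\theta$, to which the hypothesis applies. Since $\frac12\operatorname{tr}\varphi_v''=\partial_v\varphi_v$, we obtain

$$\|(\Lambda_1-\Lambda_0)*\varphi_v+\delta\,\partial_v\varphi_v\|_1\le2^{-k}(\Lambda_0+\Lambda_1)(\mathbb R^n). \tag{13}$$

Taking $P=1$ shows that the two measures have equal mass. Put $\Lambda_t=(1-t)\Lambda_0+t\Lambda_1$. The derivative in $t$ of $\mathrm{CP}(\Lambda_t)*\varphi_{1+t\delta}$ is the convolution of the probability measure $\mathrm{CP}(\Lambda_t)$ with the function in (13), taken at $v=1+t\delta$. Integration over $0\le t\le1$ completes the proof. ∎
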